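# MATHEMATICAL PROGRAMS WITH CARDINALITY CONSTRAINTS: A REGULARIZATION METHOD WITH B-STATIONARY LIMITS UNDER A LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization method of Burdakov, Kanzow, and Schwartz for cardinality-constrained programs has M-stationary limits under the constraint qualification CC-CPLD. Such points may admit feasible descent directions. We present a different regularization method whose feasible accumulation points are Bouligand (B-) stationary whenever they satisfy a local error bound, a condition strictly weaker than CC-CPLD. The data need only be continuously differentiable. The method changes the support through a model that is solved globally by at most $\max\{2,n^r\}$ linear programs, where $n$ is the number of variables and $r$ the number of smooth constraints other than bounds. For a strictly convex, coercive objective with $r\ge1$ linear constraints and sign constraints, a second algorithm finds an exact local minimizer by solving $O(rn^{r+1})$ convex programs, without any nondegeneracy assumption. Under the exponential time hypothesis, an exponent proportional to $r$ is unavoidable.

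**Key words.** cardinality constraints, B-stationarity, M-stationarity, error bound, regularization method, local minima, complexity

**AMS subject classifications.** 90C30, 90C46, 90C60, 65K05

## 1. Introduction

This paper is concerned with the program

$$
\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad l\le x\le u,\quad \|x\|_0\le\kappa. \tag{1.1}
$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, $\|x\|_0$ counts the nonzero entries of $x$, and $\kappa$ is an integer with $1\le\kappa<n$. The bounds satisfy $l\le0\le u$ and may be infinite. We write $r:=m+p$. In many applications $r$ is small, while $n$ and $\kappa$ are not. Subset selection in regression [16] has $r=0$, and the portfolio model tested in [8], which goes back to [3], has $r=2$.

Burdakov, Kanzow, and Schwartz [8] express the cardinality constraint through variables $y\in[0,1]^n$ with $e^Ty\ge n-\kappa$ and $x_iy_i=0$. They replace the last equations by smooth inequalities equivalent to $\min\{|x_i|,y_i\}\le t$. Their main convergence result [8, Theorem 5.3] states that a limit of KKT points for $t\downarrow0$ is M-stationary if it satisfies CC-CPLD.

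Kanzow, Raharja, and Schwartz [11] allow inexact KKT points and prove that the limits are approximately M-stationary (AM-stationary). This gives M-stationarity under a weaker condition called CC-AM-regularity. Other regularizations are analyzed in [6, 7, 14], and the augmented Lagrangian method of [10] reaches stationarity with respect to the limiting normal cone under an asymptotic regularity condition. None of these stationarity concepts excludes feasible descent directions at a point with fewer than $\kappa$ nonzero entries.

The concept that excludes them is B-stationarity. It can be reached for $r=0$; see [2, 4]. For convex constraints, the method of [15] searches neighborhoods of the support, whose required radius depends on the sparsity of the limit. For general nonlinear constraints, the strongest result known to us is due to Birgin and Martínez [5]. They obtain B-stationarity, also for several cardinality constraints on disjoint blocks, at feasible limits that satisfy a linear independence condition. They also show that a condition of Mangasarian–Fromovitz type is not sufficient for their method. For the related class of complementarity constraints, the method of [17] reaches B-stationarity under a Mangasarian–Fromovitz condition at all feasible points, and it solves linear programs with complementarity constraints.

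Our main result, Theorem 4.5, gives a method whose feasible accumulation points are always AM-stationary, and are B-stationary if they satisfy a local error bound. Compared with [8], the conclusion is stronger and the constraint qualification is weaker. Compared with [5], linear independence is replaced by a condition that holds for all linear constraints and under CC-CPLD. Each combinatorial subproblem reduces to at most $\max\{2,n^r\}$ linear programs, whatever the value of $\kappa$. Three further results address the cost.

- For locally Lipschitz gradients, a feasible start, and a bounded level set whose feasible points satisfy the error bound, $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ subproblems give stationarity to accuracy $\varepsilon$ (Theorem 4.6). Under CC-CPLD, B-stationarity is retained with the exponent $r$ replaced by any integer exceeding the rank defect at the limit (Theorem 4.7).
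- If $f$ is strictly convex and coercive, the $r\ge1$ constraints are affine, and the bounds are sign constraints, then $O(rn^{r+1})$ convex programs give an exact local minimizer, however degenerate the constraints are (Theorem 5.3).
- Under the exponential time hypothesis, the exponent has to grow linearly in $r$, for exact and for approximate stationarity (Theorem 6.1).

Several ingredients come from earlier work. The papers [5, 10] penalize $g$ and $h$ and keep the cardinality constraint. Restoring the constraints after a change of support is the central idea of [5]. Linear trust-region models are used to obtain B-stationarity in [12, 17], and backward elimination is classical [16]. The new elements are a model that dominates all nearby supports and can be solved in polynomial time for fixed $r$, a restoration that needs only an error bound, and a recursion over column spans that handles degenerate linear constraints.

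Section 2 collects the definitions, and section 3 studies B-stationarity and sparse descent directions. The regularization method is analyzed in section 4. Section 5 treats linear constraints, section 6 contains the lower bound, and section 7 closes the paper.

*Notation:* We write $[n]:=\{1,\dots,n\}$, $e:=(1,\dots,1)^T$, and $\operatorname{supp}x:=\{i\mid x_i\ne0\}$. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm, and all distances refer to it.

## 2. Preliminaries

This section fixes the stationarity concepts and constraint qualifications. We measure the violation of the smooth constraints by

$$
v(x):=\max\{0,\ g_1(x),\dots,g_m(x),\ |h_1(x)|,\dots,|h_p(x)|\}.
$$

The function $v_x$ is defined in the same way, with $g$ and $h$ replaced by their linearizations at $x$. We put

$$
\Omega:=\{x\in[l,u]\mid\|x\|_0\le\kappa\},\qquad F:=\{x\in\Omega\mid v(x)=0\},
$$

so that $F$ is the feasible set of (1.1). For a set $J\subseteq[n]$ of any size, let

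$$
\Omega_J:=\{x\in[l,u]\mid\operatorname{supp}x\subseteq J\},\qquad F_J:=\{x\in\Omega_J\mid v(x)=0\}.
$$

The Bouligand tangent cone $T_F(x^*)$ consists of all limits of $(x^k-x^*)/\alpha_k$ with $x^k\in F$ and $\alpha_k\downarrow0$. In multiplier rules, the finite bounds are counted among the inequalities $g_i\le0$.

**Definition 2.1.** A point $x^*\in F$ is called

(a) *M-stationary* [8] if there are multipliers with

$$
\nabla f(x^*)+\sum_i\lambda_i\nabla g_i(x^*)+\sum_j\mu_j\nabla h_j(x^*)+\gamma=0, \tag{2.1}
$$

$$
\lambda\ge0,\qquad\lambda_ig_i(x^*)=0\quad\forall i,\qquad\gamma_i=0\quad\forall i\in\operatorname{supp}x^*; \tag{2.2}
$$

(b) *AM-stationary* [11] if there are points $x^k\to x^*$ and multipliers $(\lambda^k,\mu^k,\gamma^k)$ satisfying (2.2) such that the left-hand side of (2.1), formed with $x^k$ and these multipliers, tends to zero;

(c) *B-stationary* if $\nabla f(x^*)^Td\ge0$ for all $d\in T_F(x^*)$.

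**Definition 2.2.** A point $x^*\in F$ satisfies

(a) *CC-CPLD* [8] if CPLD holds at $x^*$ for the system $g\le0$, $h=0$, $l\le x\le u$, $x_i=0$ $(i\notin\operatorname{supp}x^*)$. Here CPLD means that a family of active constraint gradients is linearly dependent near $x^*$ whenever it has a nontrivial vanishing combination at $x^*$ with nonnegative coefficients for the inequalities;

(b) the *piecewise error bound* if there is a $C$ such that $\operatorname{dist}(z,F_J)\le Cv(z)$ for all $J\supseteq\operatorname{supp}x^*$ with $|J|\le\kappa$ and all $z\in\Omega_J$ near $x^*$;

(c) the *error bound* if there is a $C$ such that $\operatorname{dist}(z,F)\le Cv(z)$ for all $z\in\Omega$ near $x^*$.

Implications of the following kind are known; see [20], which also gives weaker sufficient conditions for the error bound. We include the standard argument for continuously differentiable data.

**Lemma 2.3.** *CC-CPLD implies the piecewise error bound, and the latter implies the error bound.*

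*Proof.* The second implication holds because $\operatorname{supp}z\supseteq\operatorname{supp}x^*$ for $z$ near $x^*$.

For the first, fix $J$. The system defining $F_J$ is a subsystem of the one in Definition 2.2(a), so it satisfies CPLD. By [1], it is quasinormal at $x^*$. This means that there is no nonzero multiplier vector, nonnegative for the inequalities, with the following two properties: the weighted sum of the constraint gradients at $x^*$ vanishes, and along some sequence $x^k\to x^*$ every nonzero multiplier has a positive product with the value of its constraint.

Write the system as $c_i\le0$, splitting each equation into two inequalities, and let $V:=\max\{0,\max_ic_i\}$. Then $V=v$ on $\Omega_J$. If the estimate fails, there are $z^k\to x^*$ with $\rho_k:=\operatorname{dist}(z^k,F_J)>kV(z^k)$. Ekeland's principle gives points $x^k$ with $\|x^k-z^k\|\le\rho_k/2$ that minimize $V+(2/k)\|\cdot-x^k\|$.

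Thus $x^k\to x^*$ and $V(x^k)>0$, and a convex combination of the gradients $\nabla c_i(x^k)$ with $c_i(x^k)=V(x^k)$ tends to zero. The two halves of an equation never occur together in this combination. Along a subsequence the index set is constant and the weights converge. Their limit contradicts quasinormality. $\square$

The error bound is strictly weaker than CC-CPLD. For $h(x)=(x_1,\ x_1x_2)$ it holds with $C=1$, whereas CC-CPLD fails at the origin because $\nabla h_2$ vanishes there but not on a neighborhood.

## 3. Stationarity conditions

We first compare B- and M-stationarity, and then show that descent directions can be chosen sparse. For $x\in F$, let $L(x)$ be the cone of all $d$ with

$$
\nabla g_i(x)^Td\le0\ \ (g_i(x)=0),\quad \nabla h_j(x)^Td=0\ \ \forall j,\quad d_i\ge0\ \ (x_i=l_i),\quad d_i\le0\ \ (x_i=u_i).
$$

A vector $d\in L(x)$ with $\nabla f(x)^Td<0$ is a *descent direction* at $x$. The elements of $\operatorname{supp}d\setminus\operatorname{supp}x$ are its *new indices*.

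**Proposition 3.1.** *Let $x^*\in F$ satisfy the error bound. Then*

$$
T_F(x^*)=\{d\in L(x^*)\mid |\operatorname{supp}x^*\cup\operatorname{supp}d|\le\kappa\}.
$$

*Hence $x^*$ is B-stationary if and only if, for every $J\supseteq\operatorname{supp}x^*$ with $|J|\le\kappa$, the system (2.1)–(2.2) has a solution with $\gamma_i=0$ for all $i\in J$. In particular, B-stationarity implies M-stationarity.*

*Proof.* A sequence in $F$ converging to $x^*$ has a subsequence with a constant support containing $\operatorname{supp}x^*$. Linearizing the constraints gives the inclusion "$\subseteq$".

If $d$ belongs to the right-hand side, then $x^*+\alpha d\in\Omega$ for small $\alpha>0$, and $v(x^*+\alpha d)=o(\alpha)$. The error bound gives $d\in T_F(x^*)$. The multiplier statement is the Farkas lemma, applied to each $J$. $\square$

The next example shows that the method of [8] has to be changed if B-stationarity is the goal.

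*Example 1.* Minimize $(x_1-1)^2+(x_2-1)^2$ subject to $\|x\|_0\le1$, and let $0<t<1$. Near $(x,y)=(te,e)$, the regularized constraints of [8] reduce to $(x_i-t)(y_i-t)\le0$ and $y_i\le1$. This point is a KKT point and even a local minimizer of the regularized program. The limit $x^*=0$ satisfies CC-CPLD but is not B-stationary.

We use Carathéodory's theorem in the following form.

**Lemma 3.2.** *Let $b_i$, $i\in I$, be finitely many vectors in a space of dimension $D$, and let $z\in\mathbb R^I$. One linear program yields a vector $z'\in\mathbb R^I$ with*

$$
\sum_{i\in I}z_i'b_i=\sum_{i\in I}z_ib_i,\qquad\|z'\|\le\|z\|,\qquad\|z'\|_0\le D,
$$

*such that every nonzero $z_i'$ has the sign of $z_i$.*

*Proof.* Minimize $\sum_i\alpha_i$ over $\alpha_i\ge0$, $i\in\operatorname{supp}z$, subject to $\sum_i\alpha_i\operatorname{sign}(z_i)b_i=\sum_iz_ib_i$. The point $\alpha_i=|z_i|$ is feasible, and an optimal vertex has at most $D$ positive entries. Put $z_i':=\operatorname{sign}(z_i)\alpha_i$ on $\operatorname{supp}z$ and $z_i':=0$ elsewhere. $\square$

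For $x\in F$, let $a_i(x)$ be the $i$th column of the Jacobian of $h$ and the active components of $g$, bounds not included. Let $S(x):=\{i\mid x_i\ne0,\ l_i<x_i<u_i\}$. For $J\supseteq\operatorname{supp}x$, define

$$
\delta(x,J):=\operatorname{rank}\{a_i(x)\mid i\in J\}-\operatorname{rank}\{a_i(x)\mid i\in S(x)\}.
$$

We call $\delta(x):=\delta(x,[n])$ the *rank defect* at $x$. Clearly $\delta(x,J)\le\delta(x)\le r$.

**Lemma 3.3.** *Let $d$ be a descent direction at $x\in F$, and let $J\supseteq\operatorname{supp}x\cup\operatorname{supp}d$. Then there is a descent direction with at most $\delta(x,J)+1$ new indices, all of which are new indices of $d$.*

*Proof.* Put $b_i:=(\partial_if(x),a_i(x))$. The quotient of $\operatorname{span}\{b_i\mid i\in J\}$ by $\operatorname{span}\{b_i\mid i\in S(x)\}$ has dimension at most $\delta(x,J)+1$. Apply Lemma 3.2 in this quotient to the entries $d_i$ with $i\in J\setminus S(x)$. Then adjust the entries in $S(x)$ so that $\sum_id_ib_i$ regains its original value. These entries carry no sign condition, and all other entries keep their sign or vanish. The result is therefore a descent direction. $\square$

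The bound is attained. If $f(x)=-x_1$ and the constraints are $x_1=\dots=x_{r+1}$, every descent direction at the origin has at least $r+1$ new indices. In particular, exchanging one variable at a time is not sufficient.

## 4. Regularization method and its convergence

Section 4.1 describes the method, and section 4.2 proves the main theorem. Section 4.3 bounds the work, and section 4.4 gives a cheaper variant for large $r$.

### 4.1. The regularized program

For $t>0$, we consider

$$
\min_x\ \Phi_t(x):=f(x)+\frac1{2t}\Big(\sum_{i=1}^m\max\{0,g_i(x)\}^2+\sum_{j=1}^ph_j(x)^2\Big)\quad\text{s.t.}\quad x\in\Omega. \tag{4.1}
$$

We do not solve (4.1) globally. We only compare the current point with trial points obtained from a linear model.

Put $\beta:=2\kappa+1$. Fix $\bar\Delta\in(0,\frac12]$ such that $(\kappa+1)\bar\Delta$ does not exceed the modulus of any nonzero bound. For $x\in\Omega$, $\Delta\in(0,\bar\Delta]$, and $\eta>0$, let

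$$
T:=\{i\mid|x_i|>\Delta\},
$$

and let $\hat x$ agree with $x$ on $T$ and vanish elsewhere. The model $M(x,\Delta,\eta)$ is

$$
\begin{aligned}
\min_z\ \nabla f(x)^Tz\quad\text{s.t.}\quad&l\le z\le u,\quad\|z-\hat x\|\le(\kappa+1)\Delta,\quad v_x(z)\le\eta\Delta,\\
&|\operatorname{supp}z\setminus T|\le\kappa-|T|.
\end{aligned}\tag{4.2}
$$

The trust region is an $\ell_1$-ball centered at $\hat x$ rather than $x$. This choice makes Lemma 3.2 applicable.

**Lemma 4.1.** *The model has the following properties.*

(a) *Every $w\in\Omega$ with $\|w-x\|\le\Delta$ and $v_x(w)\le\eta\Delta$ is feasible for (4.2).*

(b) *Every feasible point $z$ of (4.2) satisfies $z\in\Omega$ and $\|z-x\|\le\beta\Delta$.*

(c) *At most $\max\{2,n^r\}$ linear programs, each with $O(n+r)$ variables and constraints, solve (4.2) globally or show that it is infeasible.*

*Proof.* Since $x\in\Omega$, we have $\|x-\hat x\|\le\kappa\Delta$. This gives the norm estimates in (a) and (b). In (a), the entries $w_i$ with $i\in T$ are nonzero, so the last constraint of (4.2) holds. In (b), that constraint gives $\|z\|_0\le\kappa$.

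For (c), let $q:=\kappa-|T|$. If $q\le r$, solve one linear program with $\operatorname{supp}z\subseteq T\cup I$ for every $I\subseteq[n]\setminus T$ with $|I|=q$. There are at most $n^r$ such sets.

If $q\ge r+1$, omit the last constraint. If the resulting linear program is infeasible, so is (4.2). Otherwise, let $z$ solve it. Apply Lemma 3.2 to the entries of $z$ outside $T$, with $b_i:=(\partial_if(x),\partial_ig(x),\partial_ih(x))\in\mathbb R^{r+1}$, and keep the entries in $T$. The new vector $z'$ has the same objective value, the same value of $v_x$, and at most $r+1\le q$ nonzero entries outside $T$.

Because $\hat x$ vanishes outside $T$, we have $\|z'-\hat x\|\le\|z-\hat x\|$. In particular, $|z_i'|\le(\kappa+1)\bar\Delta$ for $i\notin T$. If such a $z_i'$ is positive, then $z_i>0$, so $u_i>0$ and hence $u_i\ge(\kappa+1)\bar\Delta\ge z_i'$. Negative entries are treated in the same way. Thus $z'$ solves (4.2). $\square$

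A trial point is the end of a chain of model steps with geometrically decreasing radii. The first step reduces $f$, and the later ones restore feasibility. Let $\Pi_i$ denote the projection onto $[l_i,u_i]$.

**Algorithm 4.2.** Let $t\in(0,\frac12]$ and a starting point $x\in\Omega$ be given. Put $N:=\lceil\log_2(1/t)\rceil$ and $\Gamma:=\{2^{-1},\dots,2^{-N}\}$.

(S.1) Without enlarging the support or increasing $\Phi_t$, move to a point $x\in\Omega$ with
$$
|x_i-\Pi_i(x_i-\partial_i\Phi_t(x))|\le t\quad\forall i\in\operatorname{supp}x.
$$

(S.2) For every $(\Delta,\eta,\theta)\in\Gamma^3$ with $\Delta\le\bar\Delta$, put $z^0:=x$ and let $z^{j+1}$ be a solution of $M(z^j,\theta^j\Delta,\eta)$ for $j=0,\dots,N-1$. If one of these models is infeasible, discard the triple. Otherwise, call $z^N$ a trial point.

(S.3) If some trial point $z$ satisfies $\Phi_t(z)\le\Phi_t(x)-t$, put $x:=z$ and go to (S.1). Otherwise, return $x$.

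**Proposition 4.3.** *Let $x^0$ be the starting point, and let $\{x\in\Omega\mid\Phi_t(x)\le\Phi_t(x^0)\}$ be bounded. Then Algorithm 4.2 is well defined and stops after at most $1+(\Phi_t(x^0)-\min_\Omega\Phi_t)/t$ iterations. Each iteration solves at most $N^4$ models.*

*Proof.* Step (S.1) asks for approximate stationarity of a continuously differentiable function on a box, with a compact level set. Finitely many projected gradient steps with the Armijo rule achieve this. All points $z^j$ lie in $\Omega$ by Lemma 4.1(b), and every iteration except the last decreases $\Phi_t$ by at least $t$. $\square$

### 4.2. Convergence result

The main step is to compare a returned point with every nearby feasible point, whatever its support.

Let $x^*\in F$ satisfy the error bound with a constant $C\ge1$ on the ball $B:=\{z\mid\|z-x^*\|\le\rho\}$. Put $G:=\max_B\|\nabla f\|_\infty$ and

$$
\omega(s):=s+\max\big\{\|\nabla\varphi(a)-\nabla\varphi(b)\|_\infty\ \big|\ a,b\in B,\ \|a-b\|\le s,\ \varphi\in\{f,g_i,h_j\}\big\}.
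$$

This function is nondecreasing and tends to zero as $s\downarrow0$. For $a,b\in B$ with $\|a-b\|\le s$, we have

$$
|f(b)-f(a)-\nabla f(a)^T(b-a)|\le s\,\omega(s),\qquad|v(b)-v_a(b)|\le s\,\omega(s). \tag{4.3}
$$

Choose $s_0>0$ such that

$$
(4\beta+3)s_0\le\rho,\qquad2s_0\le\bar\Delta,\qquad16C\beta\,\omega(2\beta s_0)\le1. \tag{4.4}
$$

**Lemma 4.4.** *Let Algorithm 4.2 with parameter $t$ return a point $x$ with $\|x-x^*\|\le s_0$. Let $w\in F$ and $\max\{t,\|w-x\|\}\le s\le s_0$. Then, with $K:=8\beta(1+4\beta CG)$,*

$$
f(x)\le\Phi_t(x)\le f(w)+\Big(1+\frac r2\Big)t+Ks\,\omega(2\beta s). \tag{4.5}
$$

*Proof.* Choose integer powers of two $\Delta,\eta,\theta$ with

$$
s\le\Delta<2s,\qquad\beta\omega(2\beta s)\le\eta<2\beta\omega(2\beta s),\qquad2C\eta\le\theta<4C\eta.
$$

By (4.4) and $\omega(s)\ge s$, these numbers lie in $[t,\frac12]$, and $\Delta\le\bar\Delta$. Hence the triple was examined in the last execution of (S.2).

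Put $\Delta_j:=\theta^j\Delta$. As long as the chain is defined, Lemma 4.1(b) gives $\|z^j-x\|\le2\beta\Delta\le4\beta s_0$. By (4.4), every point within distance $\Delta$ of $z^j$ therefore lies in $B$. Moreover, for points of $B$ at distance at most $\beta\Delta_j$, both errors in (4.3) are at most $\eta\Delta_j$.

We show by induction that $z^j$ is defined and that there is a $w^j\in F$ with $\|w^j-z^j\|\le\Delta_j$. For $j=0$, take $w^0:=w$. Suppose that the claim holds for some $j<N$. Since $v(w^j)=0$, we have $v_{z^j}(w^j)\le\eta\Delta_j$. By Lemma 4.1(a), $w^j$ is feasible for $M(z^j,\Delta_j,\eta)$. Thus $z^{j+1}$ is defined, and

$$
v(z^{j+1})\le v_{z^j}(z^{j+1})+\eta\Delta_j\le2\eta\Delta_j. \tag{4.6}
$$

The error bound yields $w^{j+1}\in F$ with $\|w^{j+1}-z^{j+1}\|\le2C\eta\Delta_j\le\Delta_{j+1}$. This completes the induction.

Consequently, $z^N$ is a trial point. By (4.6) and $2\eta\le\theta$, we have $v(z^N)\le\theta^N\Delta\le2^{-N}\le t$. Hence

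$$
\Phi_t(z^N)\le f(z^N)+rt/2.
$$

Since $w$ is feasible for the first model and $z^1$ solves it,

$$
f(z^1)\le f(x)+\nabla f(x)^T(z^1-x)+\eta\Delta\le f(x)+\nabla f(x)^T(w-x)+\eta\Delta\le f(w)+2\eta\Delta.
$$

The remaining steps satisfy $\|z^N-z^1\|\le2\beta\theta\Delta\le8\beta C\eta\Delta$. Therefore

$$
f(z^N)\le f(w)+(2+8\beta CG)\eta\Delta\le f(w)+Ks\,\omega(2\beta s).
$$

The trial point was rejected, so $\Phi_t(x)<\Phi_t(z^N)+t$. This proves (4.5). $\square$

The starting points in the following theorem may be chosen independently for each $k$.

**Theorem 4.5.** *Let $t_k\downarrow0$, and let Algorithm 4.2 with parameter $t_k$ and starting point $x^{k,0}\in\Omega$ return $x^k$. Let $x^*$ be an accumulation point of $\{x^k\}$.*

(a) *If the values $\Phi_{t_k}(x^{k,0})$ are bounded above, then $x^*$ is feasible for (1.1).*

(b) *If $x^*$ is feasible, then it is AM-stationary.*

(c) *If $x^*$ is feasible and satisfies the error bound, then it is B-stationary. This applies, in particular, under CC-CPLD.*

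*Proof.* We pass to a subsequence with $x^k\to x^*$.

(a) The set $\Omega$ is closed, and $v(x^k)^2\le2t_k\big(\Phi_{t_k}(x^{k,0})-f(x^k)\big)$. Hence $v(x^*)=0$.

(b) Put $\lambda_i^k:=\max\{0,g_i(x^k)\}/t_k$ and $\mu_j^k:=h_j(x^k)/t_k$. Then

$$
\nabla\Phi_{t_k}(x^k)=\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla g_i(x^k)+\sum_{j=1}^p\mu_j^k\nabla h_j(x^k),
$$

and $\lambda_i^k=0$ for large $k$ if $g_i(x^*)<0$. For $i\notin\operatorname{supp}x^*$, put $\gamma_i^k:=-\partial_i\Phi_{t_k}(x^k)$. For $i\in\operatorname{supp}x^*$, put $\gamma_i^k:=0$ and

$$
\pi_i^k:=\Pi_i\big(x_i^k-\partial_i\Phi_{t_k}(x^k)\big),\qquad\zeta_i^k:=x_i^k-\partial_i\Phi_{t_k}(x^k)-\pi_i^k.
$$

Such an index lies in $\operatorname{supp}x^k$ for large $k$. Thus (S.1) gives $\partial_i\Phi_{t_k}(x^k)+\zeta_i^k=x_i^k-\pi_i^k\to0$. The number $\zeta_i^k$ can be positive only if $\pi_i^k=u_i$, and negative only if $\pi_i^k=l_i$. Since $\pi_i^k\to x_i^*$, its positive and negative parts are, for large $k$, admissible multipliers for the bounds at $x^*$. This proves AM-stationarity.

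(c) Let $w\in F$ with $0<\|w-x^*\|\le s_0/2$, and put $s:=2\|w-x^*\|$. Lemma 4.4 applies to $x^k$ for all large $k$. In the limit,

$$
f(x^*)\le f(w)+2K\|w-x^*\|\,\omega\big(4\beta\|w-x^*\|\big). \tag{4.7}
$$

The last term is $o(\|w-x^*\|)$. Hence $\nabla f(x^*)^Td\ge0$ for all $d\in T_F(x^*)$. The statement on CC-CPLD follows from Lemma 2.3. $\square$

Part (b) retains the guarantee of [11] at points where the error bound fails. Step (S.1) is needed only for this part.

*Remark 1.* The assumption in (a) holds if each $x^{k,0}$ is no worse, with respect to $\Phi_{t_k}$, than a fixed feasible point. Suitable starting points are also available under the premise of [8, Theorem 5.3].

Indeed, let $(\tilde x^k,\tilde y^k)$ be feasible for the regularized program of [8] with $t_k<1/(\kappa+1)$, and let $\tilde x^k\to\tilde x$. If $q$ entries of $\tilde x^k$ exceed $t_k$ in modulus, then $n-\kappa\le e^T\tilde y^k\le n-q(1-t_k)$, so $q\le\kappa$. Setting the other entries to zero gives $x^{k,0}\in\Omega$ with $v(x^{k,0})=O(t_k)$. Hence $\Phi_{t_k}(x^{k,0})\to f(\tilde x)$, and every accumulation point $x^*$ in Theorem 4.5 is feasible with $f(x^*)\le f(\tilde x)$.

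*Remark 2.* Parts (a) and (c) extend to a constraint $\operatorname{supp}x\in\mathcal J$, where $\mathcal J$ is any family of sets of size at most $\kappa$ that is closed under taking subsets. This includes the partitioned cardinality constraints of [5]. The last constraint of (4.2) becomes $T\cup\operatorname{supp}z\in\mathcal J$. The proofs of Lemma 4.1(a), (b) and Lemma 4.4 are unchanged. The argument for Lemma 4.1(c) shows that a feasible model has a solution with at most $r+1$ nonzero entries outside $T$, so $(n+1)^{r+1}$ linear programs suffice.

### 4.3. Complexity of the method

Lemma 4.4 also gives a guarantee for a single value of $t$. We call $x\in\Omega$ *$(\varepsilon,s)$-stationary* if

$$
v(x)\le\varepsilon s\qquad\text{and}\qquad f(x)\le f(w)+\varepsilon s\quad\text{for all }w\in F\text{ with }\|w-x\|\le s. \tag{4.8}
$$

The comparison runs over all admissible supports.

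**Theorem 4.6.** *Let the gradients of $f$, $g$, and $h$ be locally Lipschitz continuous. Let $x^0\in F$, let $\Lambda:=\{x\in\Omega\mid f(x)\le f(x^0)\}$ be bounded, and let the error bound hold at every point of $F\cap\Lambda$. Then there is a constant $K_0$ such that, for all sufficiently small $t$, Algorithm 4.2 started at $x^0$ returns a $(K_0\sqrt t,\sqrt t)$-stationary point. It solves at most*

$$
\Big(1+\frac{f(x^0)-\min_\Lambda f}{t}\Big)\lceil\log_2(1/t)\rceil^4\max\{2,n^r\}
$$

*linear programs. Both statements remain true if (S.1) is skipped.*

*Proof.* Since $\Phi_t\ge f$ and $\Phi_t(x^0)=f(x^0)$, the count follows from Proposition 4.3 and Lemma 4.1(c). For the same reason, the returned point $x$ lies in the compact set $\Lambda$ and satisfies $v(x)=O(\sqrt t)$. Its distance to $F\cap\Lambda$ therefore tends to zero with $t$.

Cover $F\cap\Lambda$ by finitely many open balls with centers $x^*\in F\cap\Lambda$ and the corresponding radii $s_0$. For small $t$, the point $x$ lies in one of them. For each center we have $\omega(s)=O(s)$. Thus, with constants independent of $t$, Lemma 4.4 gives

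$$
\Phi_t(x)\le f(w)+O(t+\|w-x\|^2) \tag{4.9}
$$

for all $w\in F$ within a fixed distance of $x$. For $\|w-x\|\le\sqrt t$, this is the second condition in (4.8).

Now let $w$ be a feasible point nearest to $x$. Then $\|w-x\|\le Cv(x)=O(\sqrt t)$, and (4.9) yields

$$
\frac{v(x)^2}{2t}\le\Phi_t(x)-f(x)\le GCv(x)+O(t).
$$

This quadratic inequality in $v(x)/t$ gives $v(x)=O(t)$, which is the first condition. $\square$

In terms of $\varepsilon=K_0\sqrt t$, the number of models is $O(\varepsilon^{-2}\log^4(1/\varepsilon))$.

### 4.4. Problems with many constraints

If $r$ is large, the exponent can be tied to the degeneracy of the limit instead. Fix an integer $\bar q\ge1$ and replace the last constraint of (4.2) by

$$
\operatorname{supp}z\subseteq\operatorname{supp}x\qquad\text{or}\qquad|\operatorname{supp}z\setminus T|\le\min\{\kappa-|T|,\bar q\}. \tag{4.10}
$$

The feasible set of the model can only shrink, so Lemma 4.1(b) remains valid. Enumeration solves the new model with at most $1+n^{\bar q}$ linear programs.

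**Theorem 4.7.** *Let Algorithm 4.2 use (4.10). Then parts (a) and (b) of Theorem 4.5 remain true. A feasible accumulation point $x^*$ is B-stationary if $\delta(x^*)<\bar q$ and $x^*$ satisfies the piecewise error bound, as it does under CC-CPLD.*

*Proof.* Only the last statement needs proof. Suppose that $x^*$ is not B-stationary. By Proposition 3.1 and Lemma 3.3, there is a descent direction $d$ with at most $\min\{\kappa-\|x^*\|_0,\bar q\}$ new indices. Let $J:=\operatorname{supp}x^*\cup\operatorname{supp}d$. The piecewise error bound gives points $w_\alpha\in F_J$ with $w_\alpha=x^*+\alpha d+o(\alpha)$.

Choose $C$ and $\rho$ for the piecewise error bound, with $2\rho<|x_i^*|$ for all $i\in\operatorname{supp}x^*$. Fix a small $\alpha>0$. We repeat the proof of Lemma 4.4 with $w=w_\alpha$, $s=2\|w-x^*\|$, and $x=x^k$, where $k$ is large and $x^k\to x^*$ along a subsequence. We only have to check that the points $w^j$ can be chosen to satisfy (4.10).

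For $j=0$, we have $T=\operatorname{supp}x^*$. Indeed, $|x_i^k|>\rho>\Delta$ on this set, and $|x_i^k|\le s\le\Delta$ off it. Hence $w^0=w$ satisfies the second alternative. For $j\ge1$, the inclusion $z^j\in B$ implies $\operatorname{supp}z^j\supseteq\operatorname{supp}x^*$. The piecewise error bound then lets us take $w^j\in F_{\operatorname{supp}z^j}$, which satisfies the first alternative.

Thus (4.7) holds for $w_\alpha$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $\nabla f(x^*)^Td\ge0$, a contradiction. $\square$

The condition used in [5] requires the gradients of $h$ and of the active $g_i$, restricted to $S(x^*)$, to be linearly independent. It implies $\delta(x^*)=0$. It also implies CC-CPLD, because any dependence among the active gradients then involves only unit vectors. In this case $\bar q=1$ suffices, and each model costs at most $n+1$ linear programs for every $r$.

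## 5. Finite termination for linear constraints

For strictly convex objectives and linear constraints, the limit process can be avoided. Throughout this section, we assume the following.

**(A)** The function $f$ is strictly convex and coercive, $g$ and $h$ are affine, $r\ge1$, and $l_i\in\{0,-\infty\}$, $u_i\in\{0,+\infty\}$ for all $i$.

Any other bounds must be counted among the $r$ constraints. No rank condition is imposed.

If $F_J\ne\emptyset$, let $x(J)$ be the unique minimizer of $f$ on $F_J$. We count the convex programs of this form. For $x\in F_J\cap F$, we have $x=x(J)$ if and only if no descent direction at $x$ has its support in $J$. Moreover, $x\in F$ is a local minimizer of (1.1) if and only if $x=x(J)$ for all $J\supseteq\operatorname{supp}x$ with $|J|\le\kappa$. Both facts follow from convexity and the polyhedral structure of $F_J$.

Let $A_1,\dots,A_n\in\mathbb R^r$ be the columns of the Jacobian of $(g,h)$, and put

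$$
V(x):=\operatorname{span}\{A_i\mid i\in\operatorname{supp}x\},\qquad E(x):=\{i\mid A_i\in V(x)\}.
$$

Under (A), we have $S(x)=\operatorname{supp}x$, and $a_i(x)$ arises from $A_i$ by deleting the inactive rows. Hence

$$
\delta(x)\le r-\dim V(x),\qquad\delta(x,J)=0\quad\text{if }\operatorname{supp}x\subseteq J\subseteq E(x). \tag{5.1}
$$

**Lemma 5.1.** *Assume (A), and let $x\in F$ satisfy $\|x(E(x))\|_0>\kappa$. At most $n^2$ convex programs yield a point $x'\in F$ with $f(x')\le f(x)$ and the following property. If $\|x'\|_0=\kappa$, then $x'$ is a local minimizer of (1.1). Otherwise, $V(x')$ is a proper subspace of $V(x)$.*

*Proof.* Start with $J:=E(x)$ and $x':=x$. Repeatedly consider the points $x(J\setminus\{j\})$ with $j\in J\setminus\operatorname{supp}x'$, and apply the first applicable rule.

1. If one of them has more than $\kappa$ nonzero entries, delete the corresponding $j$ from $J$.
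2. If one of them has a smaller objective value than $x'$, take it as the new $x'$.
3. Stop.

These rules preserve the properties $x'\in F$, $\operatorname{supp}x'\subseteq J\subseteq E(x)$, and $\|x(J)\|_0>\kappa$. The set $J$ takes at most $n$ values. For each value, at most $n$ different programs occur, and each solution becomes the new $x'$ at most once. If the solutions are stored, the process stops after at most $n^2$ programs.

At termination, $x'\ne x(J)$, the set $J\setminus\operatorname{supp}x'$ is nonempty, and

$$
x'=x(J\setminus\{j\})\quad\forall j\in J\setminus\operatorname{supp}x'. \tag{5.2}
$$

In particular, $x'=x(\operatorname{supp}x')$. If $\|x'\|_0=\kappa$, this makes $x'$ a local minimizer.

Otherwise, $J\setminus\operatorname{supp}x'$ has at least two elements. We have $V(x')\subseteq V(x)$ because $\operatorname{supp}x'\subseteq E(x)$. Suppose that equality holds. Then $J\subseteq E(x')$, and (5.1) gives $\delta(x',J)=0$. Since $x'\ne x(J)$, Lemma 3.3 yields a descent direction with support in $J$ and at most one new index. It vanishes at some $j\in J\setminus\operatorname{supp}x'$, which contradicts (5.2). $\square$

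**Algorithm 5.2.** Let $x\in F$ be given.

(S.1) Compute $x(E(x))$. If it has at most $\kappa$ nonzero entries, go to (S.2). Otherwise, replace $x$ by the point $x'$ of Lemma 5.1. Stop if $\|x\|_0=\kappa$, and repeat (S.1) if not.

(S.2) Replace $x$ by $x(E(x))$, and then put $q:=\min\{\kappa-\|x\|_0,\ r-\dim V(x)+1\}$. Compute $x(\operatorname{supp}x\cup I)$ for all $I\subseteq[n]\setminus\operatorname{supp}x$ with $|I|=q$. If one of these points has a smaller objective value than $x$, take it as the new $x$ and go to (S.1). Otherwise, stop.

**Theorem 5.3.** *Assume (A). Started at any $x^0\in F$, Algorithm 5.2 stops at a local minimizer $x^*$ of (1.1) with $f(x^*)\le f(x^0)$. It solves at most $9(r+1)n^{r+1}$ convex programs.*

*Proof.* The objective value never increases. A stop in (S.1) gives a local minimizer by Lemma 5.1. Suppose that the point tested in (S.2) is not a local minimizer. Then it has a descent direction with at most $\kappa-\|x\|_0$ new indices. By Lemma 3.3 and (5.1), it has one with at most $q$ new indices, so the algorithm does not stop there.

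To count the programs, let $\bar x$ be the point with which (S.2) is entered, and let $x=x(E(\bar x))$ be the point tested. Then $\operatorname{supp}x\subseteq E(x)\subseteq E(\bar x)$, and hence $x=x(E(x))$. The tested point is therefore determined by the subspace $V(x)$. Since $f$ decreases strictly from one test to the next, no subspace occurs twice.

The columns span at most $n^w$ subspaces of dimension $w$, and a test with $\dim V(x)=w$ costs at most $n^{r-w+1}$ programs. All tests together thus cost at most $(r+1)n^{r+1}$ programs.

Only one subspace has dimension $r$, so the number of tests is at most $1+\sum_{w<r}n^w\le3n^{r-1}$. The tests divide the executions of (S.1) into at most $4n^{r-1}$ consecutive groups. Each group has at most $r+1$ members, because every repetition lowers $\dim V(x)$. Each execution costs at most $1+n^2\le2n^2$ programs. This adds at most $8(r+1)n^{r+1}$ programs. $\square$

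A starting point need not be supplied. If $F\ne\emptyset$, Lemma 3.2 with $b_i=A_i$ shows that $F$ contains a point with at most $\min\{r,\kappa\}$ nonzero entries, and at most $n^r$ linear programs find one. Convex quadratic programs with rational data can be solved exactly in polynomial time [13]. For fixed $r$, a quadratic objective, and rational data satisfying (A), we can therefore compute an exact local minimizer, or detect infeasibility, in polynomial time.

## 6. A lower bound

We finally show that the exponents in Theorems 4.6 and 5.3 have the right order in $r$. The exponential time hypothesis states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c\nu})$. By the sparsification lemma [9] and the standard linear-size reduction to one-in-three satisfiability [19], it has the following consequence.

**(H)** There is a $c_0>0$ such that no algorithm decides in time $O(2^{c_0\nu})$ whether $H\xi=e$ has a solution $\xi\in\{0,1\}^\nu$. Here $H$ is a 0/1 matrix with at most $\nu$ rows and at most three ones in each row.

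The reduction below lists partial assignments block by block, as in [18].

**Theorem 6.1.** *Assume the exponential time hypothesis. Consider instances of (1.1) with a strictly convex quadratic objective, the bounds $x\ge0$, and $r$ homogeneous linear equations with integer coefficients of modulus at most $n^2$. There is a $c>0$ such that, for every sufficiently large even $r$, neither of the following tasks can be carried out in time $O(n^{cr})$:*

(a) *computing a B-stationary point;*

(b) *computing some $s\in(0,1]$ together with an $(n^{-3},s)$-stationary point.*

*This remains true for instances that satisfy the error bound on all of $\Omega$ with $C=O(r^2n^2)$.*

*Proof.* Let $r=2k$, and let $H$ be as in (H). After adding zero columns, we may assume that $k$ divides $\nu$. Split the columns into $k$ blocks of size $\nu/k$, and split the rows into $k$ groups of size at most $\nu/k$.

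Add the equations of each group with the weights $1,4,4^2,\dots$. This gives a system $W\xi=b$ of $k$ equations. For binary $\xi$, the entries of $H\xi$ lie in $\{0,1,2,3\}$. Hence $W\xi=b$ is equivalent to $H\xi=e$, and the entries of $W\xi$ and $b$ are smaller than $4^{\nu/k}$.

Introduce a variable $x_0$, and a variable $x_{j,\xi}$ for each block $j$ and each binary vector $\xi$ supported in that block. Thus $n=1+k2^{\nu/k}$. Consider

$$
\begin{aligned}
\min_x\ -x_0+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad&\sum_\xi x_{j,\xi}=x_0\quad(j=1,\dots,k),\qquad\sum_{j,\xi}x_{j,\xi}W\xi=x_0b,\\
&x\ge0,\qquad\|x\|_0\le k+1.
\end{aligned}
$$

The coefficients have modulus at most $n^2$. A nonzero feasible point has $x_0>0$ and exactly one nonzero entry, equal to $x_0$, in each block. Thus $F$ consists of the origin and one ray for each binary solution of $H\xi=e$. The objective has negative slope along these rays at the origin. A B-stationary point is therefore nonzero if and only if a binary solution exists.

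Next we verify the error bound with $C:=(k+1)(kn^2+2)$. Let $x\in\Omega$. If $x_0\le(kn^2+1)v(x)$, then

$$
\|x\|\le(k+1)x_0+kv(x)\le Cv(x).
$$

Otherwise, $x_0$ and all block sums are positive, so each block has exactly one nonzero entry. Replacing these entries by $x_0$ gives a point $w$ with $\|w-x\|\le kv(x)$. Each residual at $w$ is an integer multiple of $x_0$ with modulus at most $(kn^2+1)v(x)<x_0$. Hence $w\in F$.

Now let $x$ be $(\varepsilon,s)$-stationary with $\varepsilon=n^{-3}$, and let $n$ be so large that $(C+1)\varepsilon<1/(4k+4)$. If there is no binary solution, then $F=\{0\}$, and the error bound gives $\|x\|\le C\varepsilon s$. Suppose that there is a binary solution and that $\|x\|\le C\varepsilon s$. The point $w$ on a feasible ray with $\|w\|=s/2$ satisfies $\|w-x\|\le s$ and

$$
f(w)\le-\frac{s}{4k+4}<-(C+1)\varepsilon s\le f(x)-\varepsilon s.
$$

This contradicts (4.8). Hence the test $\|x\|>C\varepsilon s$ decides whether a binary solution exists.

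For fixed $k$, the instance is built in time $2^{\nu/k}\nu^{O(1)}$. An $O(n^{cr})$ algorithm runs in time $O(2^{2c\nu})$, and the final test takes time polynomial in the length of its output. For a sufficiently small $c$, independent of $k$, and all large $k$, the total is $O(2^{c_0\nu})$. This contradicts (H). $\square$

## 7. Final remarks

For cardinality-constrained programs with continuously differentiable data, a local error bound at a feasible limit is enough for a regularization method to reach B-stationarity. The number of linear programs per model depends on the number of general constraints and is bounded independently of $\kappa$.

The results are theoretical, and we have not tested the algorithms numerically. In particular, the parameter grid in Algorithm 4.2 was chosen so that no problem constants need to be known, and an implementation would presumably search it adaptively. We also leave open whether Theorem 5.3 holds, with a bound polynomial in $n$ for fixed $r$, when all variables have finite nonzero upper bounds.
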